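# Optimal Acceleration of Convex Federated Learning with Arbitrarily Distributed Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning (FL) are available at random, at unequal and time-varying rates, and in correlated groups. We ask how many rounds the best algorithm needs under a given participation law. For smooth convex objectives, we answer this up to logarithmic factors for every law with independent rounds. The answer depends on one quantity: the top eigenvalue of the error matrix of the best client weights in a window of rounds. For identically distributed rounds, the complexity is $\tau+\Lambda\sqrt{LD^2/\epsilon}$, where $\tau$ is the expected time to see all clients and $\Lambda$ is computed from these eigenvalues. The lower bound loses only a universal constant, and the upper bound loses $\mathcal O(\log^{3/2}N)$ for $N$ clients. For time-varying laws, a scalar recursion gives the complexity whenever $\epsilon\le LD^2/N$. Our algorithm uses stateless clients and two gradients per participation. Our lower bound covers all randomized algorithms with any finite number of local steps.

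## 1 Introduction

FL trains a model on $N\ge2$ clients by minimizing

$$f(x):=\frac1N\sum_{n=1}^NF_n(x),\qquad x\in\mathbb R^m,\tag{1}$$

where only client $n$ can evaluate $F_n$. We take each $F_n$ to be convex and $L$-smooth, with a minimizer of $f$ within distance $D$ of the initial point. For a target error $\epsilon$, we write $\kappa:=LD^2/\epsilon$. With full participation, accelerated gradient descent needs $\mathcal O(\sqrt\kappa)$ rounds.

**Partial Participation.** In round $t$, only a random set $A_t$ of clients is available, and the server does not control its law. Wang and Ji [1] asked which participation patterns permit convergence, and whether they permit the rates of idealized participation. They analyzed federated averaging with amplified updates and reduced the effect of participation to one term, which they bounded by the summed variances of the clients' time-averaged weights. Their leading error term has order $T^{-1/2}$ after $T$ rounds. With accurate local gradients, much faster rates are possible, and the participation law becomes the bottleneck.

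**Open Problem.** Accelerated methods exist for general sampling laws, but matching lower bounds are known only in special cases. This leaves two questions.

*1. Which property of a participation law determines the optimal number of rounds?*

*2. Which laws allow the accelerated rate of full participation?*

**Our Contributions.** We answer both questions for laws with independent rounds. Dependence among clients within a round is unrestricted, and the law may change with $t$. Every deterministic schedule is therefore included.

- We identify the governing quantity. The variance bound of [1] is the trace of a matrix. The complexity is determined by the *top eigenvalue* of that matrix, optimized over weights and considered at all window lengths.
- We give an accelerated algorithm that attains this complexity. It keeps a snapshot at each dyadic time scale and amplifies occasional corrections. On some laws, it improves the standard bounds by a factor of about $N^{1/4}$.
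- We prove a lower bound for each individual law, using a quadratic chain on a tensor product space. It can exceed the bound obtained from the usual chains, whose links are assigned to sets of clients, by an arbitrarily large factor.

**Table 1.** Number of rounds for small $\epsilon$, omitting logarithms.

| Result | Participation | Rounds | Type |
|---|---|---|---|
| Woodworth and Srebro [2] | One query per round | $\sqrt{N\kappa}$ | Lower bound |
| Qian et al. [3] | Any i.i.d. law | $(1+\sqrt{\tau\rho})\sqrt\kappa$ | Upper bound |
| Theorem 3.1 | Any i.i.d. law | $\Lambda\sqrt\kappa$ | Both |
| Theorem 3.2 | Any law with independent rounds | $T$ with $\phi(T)\approx\sqrt\kappa$ | Both |

Here $\rho$ is the eigenvalue in (2) for unbiased weights in a single round. We translate [3] by regularizing and by charging $\tau$ rounds per full gradient.

**Related Work.** Algorithms for irregular availability include stale-gradient methods [4], amplified control variates [5], and corrections for non-stationary probabilities [6]. Zhang and Jaillet [7] handle fixed update rates in non-smooth convex problems. Tyurin [8] obtains tight time complexities for arbitrary deterministic worker dynamics in stochastic optimization, and Even [9] gives hitting-time lower bounds for Markovian sampling. These works do not characterize acceleration under a general law of available sets.

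Our eigenvalue is the $\ell_2$ version, studied by Brown-Cohen [10], of the worst-case estimation error of Chen, Valiant and Valiant [11]. Our algorithm combines Katyusha momentum [12] in its loopless form [13], nested snapshots [14], and randomized telescoping [15]. The last device has also been used for Markovian data [16].

Peng, Tang and Jia [17] prove non-convex lower bounds by spreading a weak signal over all components. We use that idea too. A convex chain cannot use the thresholds of non-convex constructions to stop an algorithm from working on all links at once, and our tensor construction replaces them. Our passage from span algorithms to all algorithms follows the idea of the block Krylov reduction in [18].

## 2 Accelerated Method with Amplified Corrections

**Weights.** For a set $J$ of rounds, let $S_J:=\bigcup_{t\in J}A_t$. A *weight rule* assigns to each value of $S_J$ a vector $q\in\mathbb R^N$ supported on it. Negative weights are allowed. Define

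$$r(J):=\min_q\ \lambda_{\max}\Big(N\,\mathbb E\big[(q-\tfrac1N\mathbf 1)(q-\tfrac1N\mathbf 1)^\top\big]\Big).\tag{2}$$

Then $r(\emptyset)=1$, and $r$ does not increase when $J$ grows (Lemma A.1). Write $r(s,t):=r(\{s+1,\dots,t-1\})$.

**Clocks.** A *clock* is a nondecreasing function $\varphi$ with $\varphi(0)=0$ and $\varphi(t)-\varphi(s)\le r(s,t)^{-1/2}$ for all $s<t$. In particular, it advances by at most one per round. The largest clock is

$$\phi(0):=0,\qquad \phi(t):=\min_{0\le s<t}\big\{\phi(s)+r(s,t)^{-1/2}\big\},\tag{3}$$

where $0^{-1/2}=\infty$. It is nondecreasing because $r(s,t-1)\ge r(s,t)$.

**Polls.** Fix a clock. The procedure $\mathrm{Poll}_j(x,w)$ uses fresh rounds until the clock has advanced by at least $2^j$. Each available client reports $\nabla F_n(x)-\nabla F_n(w)$, and the server combines the reports using the optimal rule in (2). By Lemma A.1 and co-coercivity, conditionally on the past,

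$$\mathbb E\big\|\mathrm{Poll}_j(x,w)-\nabla f(x)+\nabla f(w)\big\|^2\le 2L\,4^{-j}\big[f(w)-f(x)-\langle\nabla f(x),w-x\rangle\big].\tag{4}$$

A *full poll* waits until every client has appeared and returns $\nabla f(x)$ exactly.

**Algorithm 1.** The inputs are $x_0$, $L$ and a number of levels $H\ge1$. Set $\gamma=1/(100L)$ and $y\leftarrow x_0$. For stages $i=1,2,\dots$:

1. Set $\theta=\min\{\tfrac12,2^{-i}\sqrt H\}$ and $a=(1-\theta)/\sum_{j=0}^H2^{-j}$.
2. Obtain $\nabla f(y)$ by a full poll. Set $z\leftarrow x_0$, $w_0,\dots,w_H\leftarrow y$, and $g_1,\dots,g_H\leftarrow\nabla f(y)$.
3. Repeat $\lceil8(H+1)/\theta\rceil$ times:
   - Set $x\leftarrow\theta z+a\sum_{j=0}^H2^{-j}w_j$.
   - Independently draw $\ell\in\{0,\dots,H\}$ with $\Pr(\ell\ge j)=2^{-j}$.
   - For $j=0,\dots,\ell$ in order, set $h_j\leftarrow g_{j+1}+\mathrm{Poll}_j(x,w_{j+1})$ if $j<H$. If $j=H$, set $h_H\leftarrow\nabla f(x)$ by a full poll.
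   - Amplify the corrections: $G\leftarrow h_0+\sum_{j=1}^{\ell}2^j(h_j-h_{j-1})$.
   - Set $w_0\leftarrow x-\gamma G$, $z\leftarrow z-\frac{\gamma}{4\theta}G$, and $(w_j,g_j)\leftarrow(x,h_j)$ for $1\le j\le\ell$.
4. Set $y$ to the average of the points $x$ in this stage.

Individual polls may be biased, but amplification makes $G$ unbiased. Level $j$ costs about $2^j$ clock units and runs with probability $2^{-j}$, so all levels have comparable expected cost.

## 3 Convergence Analysis and Main Result

**Assumption 1** (Objectives). Each $F_n$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

**Assumption 2** (Participation). The sets $A_1,A_2,\dots$ are independent, with known laws. The objectives are fixed before these sets are drawn.

**Assumption 3** (Oracle). In round $t$, each client in $A_t$ makes at most $I$ queries to $(F_n,\nabla F_n)$, where $2\le I<\infty$. A query may depend on $A_1,\dots,A_t$, a shared random seed, all answers from earlier rounds, and that client's earlier answers in the current round.

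We impose no bound on gradient divergence. Let $T^*(\epsilon)$ be the least $T$ such that, in every dimension, some $T$-round algorithm returns $\hat x$ with $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $2/3$ on every instance. Throughout, $\kappa\ge4$, and $c,C>0$ denote universal constants.

For identically distributed rounds, assume every client has positive probability of appearing. Let $\tau$ be the expected number of rounds until all clients have appeared, and set

$$r_k:=r(\{1,\dots,k\}),\qquad \Lambda:=\max_{P\ge1}P\sqrt{r_{P-1}}.\tag{5}$$

The maximum exists because $r_k$ decays geometrically, and $\Lambda\ge1$.

**Theorem 3.1** (Identically distributed rounds). Let $H=\lceil\log_2(2+\tau/\Lambda)\rceil$. Then $H=\mathcal O(\log N)$, and

$$c\big(\tau+\Lambda\sqrt\kappa\big)\ \le\ T^*(\epsilon)\ \le\ C\big(H\tau+H^{3/2}\Lambda\sqrt\kappa\big).$$

**Theorem 3.2** (Time-varying laws). Under Assumptions 1–3:

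- If $T\ge T^*(\epsilon)$, then $\phi(T)\ge c\sqrt\kappa/\log^2\kappa$.
- If $\phi(T)\ge C(\sqrt\kappa\log^{3/2}N+\sqrt N\log^2N)$, then $T\ge T^*(\epsilon)$.

Algorithm 1 attains both upper bounds with $I=2$. Both lower bounds hold for quadratic objectives.

*Proof Sketch.* The variance of $G$ is controlled by the Bregman divergences between $x$ and the snapshots, with weight $2^{-j}$ on snapshot $j$. The momentum step supplies these same divergences with a negative sign.

For the lower bound, the dual of (2) gives vectors whose mean is far from the span of the observed ones. We build a chain that requires finding the tensor product of many such means. An algorithm can only form products whose factors were observed in time order. The squared overlap of their span with the target is at most the probability that an auxiliary Markov chain crosses all links by time $T$. Complete proofs are in Appendix A. ∎

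## 4 Interpreting and Applying the Characterization

### 4.1 Standard Participation Patterns

**Proposition 4.1.**

1. If clients appear independently with probabilities $p_n$, then $\Lambda=\Theta(1+1/(\sqrt N\min_np_n))$.
2. If each round is a uniformly random set of $S$ clients, then $\Lambda=\Theta(1+\sqrt N/S)$.
3. For a deterministic schedule, $r(J)$ is the fraction of clients absent throughout $J$.

A fixed cycle through $P$ equal groups thus has $\phi(T)=\Theta(T/P)$ for $T\ge P$. For $\kappa\ge N$, it needs about $P\sqrt\kappa$ rounds. Regularized participation gave the best bound in the setting of [1]. Here, in a fixed order, it can be about $\sqrt N$ times slower than random cohorts of the same size, in agreement with [2].

### 4.2 Effect of Correlation

Strong correlation can be harmless.

**Proposition 4.2.** Arrange the clients in a $\sqrt N\times\sqrt N$ grid. In each round, let one uniform row and one independent uniform column be available. Then $\Lambda\le2$, although $r_1\ge c$ and $\tau\ge\sqrt N$.

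For this law, the single-snapshot bound in Table 1 is at least of order $N^{1/4}\sqrt\kappa$. Algorithm 1 has leading term $\sqrt\kappa\log^{3/2}N$.

Correlation can also be costly in a way that waiting times do not reveal. Assigning each link of a chain to a set $\mathcal B$ of clients leads to the quantity

$$\Lambda_{\rm hit}:=\max_{\mathcal B\ne\emptyset}\frac{\sqrt{|\mathcal B|/N}}{\Pr(A_1\cap\mathcal B\ne\emptyset)}.$$

**Proposition 4.3.** Every i.i.d. law has $\Lambda\ge\Lambda_{\rm hit}/3$. For every integer $P\ge2$, there is an i.i.d. law with $\Lambda_{\rm hit}\le16$, $\tau\le P$ and $\Lambda\ge\sqrt P/5$.

In this example, clients have many binary attributes, and the members of a cohort share a random third of them. Every sizeable group is reached often, but the shared attributes slow down every algorithm.

## 5 Discussions and Insights

**Matching Full Participation.** By Theorem 3.2, every accuracy is attainable exactly when $\phi$ is unbounded. By Theorem 3.1, an i.i.d. law attains the full-participation rate for small $\epsilon$ exactly when $r_k=\mathcal O(k^{-2})$, up to logarithmic factors. Plain averaging across rounds gives only a $1/k$ decay, so the choice of weights across rounds matters.

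**Local Steps.** The bounds do not depend on $I$. In the worst case, additional local steps save at most logarithmic factors in the regimes covered by our theorems.

**Waiting for All Clients.** Accelerating the "wait-for-all" method of [1] takes $\mathcal O(\tau\sqrt\kappa)$ rounds. The price of waiting is therefore $\tau/\Lambda$, up to logarithms. This ratio is always $\mathcal O(\sqrt N\log N)$ by (9), and it is at least $\sqrt N/2$ for the grid.

**Mixing Participation.** The upper bound uses only (4) and the durations of polls. Suppose the process is stationary and that, given $A_1,\dots,A_s$, every event concerning rounds after $s+B$ has at most twice its unconditional probability. Such a $B$ exists for any stationary, irreducible, aperiodic finite Markov chain. Pause $B$ rounds before each poll, and use $\lceil2^{j+1}\Lambda\rceil$ rounds at level $j$. Then (4) holds, and a full poll takes at most $B+2\tau$ rounds in expectation. The upper bound of Theorem 3.1 follows with $\Lambda+B$ in place of $\Lambda$. We do not prove a matching lower bound in this case.

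**Scope.** Unlike [1], we treat convex objectives with exact gradients. We count rounds only, and computing the optimal weights for an unstructured law may be expensive. Our hard instances have exponentially large dimension.

## 6 Conclusion

For independent rounds, the eigenvalues in (2) determine the accelerated round complexity of convex FL up to logarithms. Their minimizing weights give an algorithm, and their dual vectors give hard instances. Sharp bounds for temporally dependent laws, and the remaining logarithmic factors, are left open.

# Appendix A: Proofs

## A.1 Preliminaries

A *family* is a tuple $v=(v_1,\dots,v_N)$ in a finite-dimensional Euclidean space with $\frac1N\sum_n\|v_n\|^2\le1$. Let $\bar v$ be its mean, and let $\Pi_J$ be the orthogonal projection onto $\mathrm{span}\{v_n:n\in S_J\}$.

**Lemma A.1.** The optimal rule in (2) satisfies $\mathbb E\|\sum_nq_nv_n-\bar v\|^2\le r(J)$ for every family. Moreover,

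$$r(J)=\sup_v\mathbb E\|\bar v-\Pi_J\bar v\|^2,\tag{6}$$

and, for every nonempty set $\mathcal B$ of clients,

$$\frac{|\mathcal B|}N\Pr(\mathcal B\cap S_J=\emptyset)\le r(J)\le\max_n\Pr(n\notin S_J).\tag{7}$$

*Proof.* The objective in (2) is continuous and coercive in the weights of the finitely many sets with positive probability, so its minimum exists.

The Gram matrices of families are exactly the positive semidefinite matrices of trace at most $N$. Hence the objective equals $\max_v\mathbb E\|\sum_nq_nv_n-\bar v\|^2$. This expectation is convex in the rule and linear in the Gram matrix, which ranges over a compact convex set. The minimax theorem gives (6).

For the left side of (7), take scalars $v_n=\sqrt{N/|\mathcal B|}\,\mathbf 1\{n\in\mathcal B\}$. For the right side, give each observed client weight $1/N$. The squared error is then at most $\frac1N\sum_{n\notin S_J}\|v_n\|^2$. ∎

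## A.2 Proof of the Upper Bounds

Consider one inner step of Algorithm 1, and condition on everything before it. A superscript $+$ denotes the value after the step. Define

$$\mathcal D_j:=f(w_j)-f(x)-\langle\nabla f(x),w_j-x\rangle,\qquad \mathcal D:=\sum_{j=1}^H2^{-j}\mathcal D_j,$$

$$e_j:=\|g_j-\nabla f(w_j)\|^2,\qquad U:=\sum_{j=1}^H4^je_j.$$

Note that $e_H=0$ at all times.

**Lemma A.2.** We have $\mathbb EG=\nabla f(x)$, and $V:=\mathbb E\|G-\nabla f(x)\|^2$ satisfies

$$V\le3(U-\mathbb EU^+)+48L\mathcal D.$$

*Proof.* Define all of $h_0,\dots,h_H$ by imagining that every poll is carried out in order. These variables are independent of $\ell$, and the algorithm uses the first $\ell+1$.

Let $\chi_j:=2^j\mathbf 1\{\ell\ge j\}$. This is a martingale with $\chi_0=1$ and $\mathbb E(\chi_{j+1}-\chi_j)^2=2^j$. Since $h_H=\nabla f(x)$, summation by parts gives

$$G-\nabla f(x)=\sum_{j<H}(\chi_j-\chi_{j+1})(h_j-\nabla f(x)).$$

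Martingale increments are centered and orthogonal. Thus $G$ is unbiased and $V=\sum_{j<H}2^j\varepsilon_j$, where $\varepsilon_j:=\mathbb E\|h_j-\nabla f(x)\|^2$.

By Young's inequality and (4), $\varepsilon_j\le\frac32e_{j+1}+6L4^{-j}\mathcal D_{j+1}$. With $E:=\sum_{j\ge1}2^je_j$, this gives $V\le\frac34E+12L\mathcal D$, or equivalently

$$V\le3(E-V)+48L\mathcal D.$$

Finally, $\mathbb Ee_j^+=e_j+2^{-j}(\varepsilon_j-e_j)$ for $1\le j<H$, so $\mathbb EU^+-U\le V-E$. ∎

**Lemma A.3.** After stage $i$, we have $\mathbb E[f(y)-f(x^*)]\le50LD^24^{-i}$.

*Proof.* Write $\Delta(\cdot):=f(\cdot)-f(x^*)$, and note that $\frac14\le a\le\frac23$. Convexity and the definition of $x$ give

$$\theta\Delta(x)+a\sum_{j=0}^H2^{-j}\big(\Delta(x)-\Delta(w_j)\big)\le\theta\langle\nabla f(x),z-x^*\rangle-\tfrac14\mathcal D.$$

The update of $z$ gives

$$\theta\langle\nabla f(x),z-x^*\rangle=\frac{2\theta^2}\gamma\big(\|z-x^*\|^2-\mathbb E\|z^+-x^*\|^2\big)+\frac\gamma8\big(\|\nabla f(x)\|^2+V\big).$$

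Smoothness and $\gamma\le1/L$ give

$$a\big(\mathbb E\Delta(w_0^+)-\Delta(x)\big)\le-\frac\gamma8\|\nabla f(x)\|^2+\frac\gamma3V.$$

For $j\ge1$, we have $\mathbb E\Delta(w_j^+)-\Delta(w_j)=2^{-j}(\Delta(x)-\Delta(w_j))$.

Combine these relations. The gradient norms cancel, and the coefficient of $V$ is at most $\gamma/2$. Lemma A.2 and $24L\gamma\le\frac14$ then yield

$$\theta\Delta(x)\le\Psi-\mathbb E\Psi^+,\qquad \Psi:=a\sum_{j=0}^H\Delta(w_j)+200L\theta^2\|z-x^*\|^2+\tfrac32\gamma U.\tag{8}$$

At the start of a stage, $\Psi\le(H+1)\Delta(y)+200L\theta^2D^2$. Sum (8) over the stage and apply Jensen's inequality. The expected errors $\Delta_i$ after each stage satisfy

$$\Delta_i\le\tfrac18\Delta_{i-1}+25LD^24^{-i}.$$

The claim follows by induction from $\Delta_0\le LD^2/2$. ∎

**Counting rounds.** Measure cost by the advance of an unbounded clock. A level-$j$ poll costs at most $2^j+1\le2^{j+1}$.

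For a full poll, split time into consecutive windows, each ending once the clock has advanced by $\sqrt{2N}$. Each window has $r\le1/(2N)$. By (7), it misses any given client with probability at most $1/2$. By independence, the conditional expected cost of a full poll is at most

$$(\sqrt{2N}+1)\sum_{i\ge0}\min\{1,N2^{-i}\}\le(\sqrt{2N}+1)(\log_2N+3).\tag{9}$$

Choose $H$ so that $2^H$ bounds the conditional expected cost of a full poll. An inner step then costs at most $2H+1$ in expectation. Stage $i$ has $\mathcal O(H+2^i\sqrt H)$ steps, so its expected cost is $\mathcal O(2^H+H^{3/2}2^i)$.

Stop at the first stage with $4^i\ge300\kappa$. Since $2^H\le2^i$ in all stages after the first $H$, the total expected cost is

$$\mathcal O\big(H2^H+H^{3/2}\sqrt\kappa\big).\tag{10}$$

Apply Markov's inequality to both the error and the cost. With probability at least $2/3$, the error is at most $\epsilon$ and the cost is at most six times its mean.

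For Theorem 3.2, replace the rounds after $T$ by full participation. This makes $\phi$ unbounded without changing it up to time $T$. Use $\phi$, with $H$ given by (9). Under the stated condition on $\phi(T)$, a successful run ends by round $T$.

For Theorem 3.1, use $\varphi(t)=t/\Lambda$, which is a clock by (5). A full poll has expected cost $\tau/\Lambda$, so the stated $H$ is admissible, and (9) gives $H=\mathcal O(\log N)$. Multiplying (10) by $\Lambda$ proves the bound. ∎

## A.3 The Tensor Chain

A *link* is a family with $\bar v\ne0$. Its *strength* is $\alpha:=\|\bar v\|^2\le1$, and its *direction* is $e:=\bar v/\|\bar v\|$.

Given links $1,\dots,K$, define auxiliary *crossing times* as follows. Condition on the whole participation history, set $\sigma_0=0$, and successively draw $\sigma_k$ according to

$$\Pr(\sigma_k\le t\mid\text{history},\sigma_0,\dots,\sigma_{k-1})=\big\|\Pi^k_{(\sigma_{k-1},t]}e_k\big\|^2.$$

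Here $\Pi^k$ denotes the projections for link $k$. Any remaining probability is assigned to $\infty$, which is absorbing. Put $\Xi^k_{s,t}:=\Pi^k_{(s,t]}-\Pi^k_{(s,t-1]}$. Then

$$\Pr(\sigma_1=s_1,\dots,\sigma_k=s_k\mid\text{history})=\prod_{i\le k}\big\|\Xi^i_{s_{i-1},s_i}e_i\big\|^2.\tag{11}$$

The factors depend on disjoint sets of rounds. By Assumption 2, the crossing times therefore form an unconditional Markov chain with

$$\Pr(\sigma_k\le t\mid\sigma_{k-1}=s)=\mathbb E\big\|\Pi^k_{(s,t]}e_k\big\|^2.\tag{12}$$

**Proposition A.4.** Let $W:=\sum_{k=1}^K\alpha_k^{-1/2}$. If $\Pr(\sigma_K\le T)\le1/4$ and $\kappa\ge10^5W^2$, then $T<T^*(\epsilon)$.

*Proof.* We take $x_0=0$.

**Step 1: The instance.** Between each two consecutive links, insert two scalar links of the form $\sqrt{N/|\mathcal B|}\,\mathbf 1_{\mathcal B}$. The first has $\mathcal B=\{n>N/2\}$ and the second has $\mathcal B=\{n\le N/2\}$. Both have strength at least $1/3$.

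Number the extended list $1,\dots,K'$, with spaces $E_k$, vectors $v_{k,n}$, directions $e_k$ and strengths $\alpha_k$. Set $\alpha_0=1$. Then $\hat W:=\sum_{k=0}^{K'}\alpha_k^{-1/2}\le5W$. Define

$$c_k:=\frac{\alpha_k^{-1/2}}{8\hat W},\qquad R:=\sum_{k=0}^{K'}\frac1{c_k\alpha_k}=8\hat W^2,\qquad \nu:=\frac1{6R}.$$

Let $\mu_k:=c_k+c_{k+1}$ for $k<K'$, and let $\mu_{K'}:=1-\sum_{k<K'}\mu_k\ge3/4$.

Put $X_0:=\mathbb R$, $X_k:=E_1\otimes\dots\otimes E_k$ and $X:=\bigoplus_kX_k$. Write points of $X$ as $x=(\sqrt{\mu_k}\,y_k)_k$. Let $\psi_{k,n}:=v_{k,n}/\|v_{k,n}\|$, with $0/0=0$, and define

$$F_n(x):=\frac{c_0}2(y_0-1)^2+\frac12\sum_{k=1}^{K'}c_k\big\|(\mathrm{Id}\otimes\psi_{k,n}^\top)(y_k-y_{k-1}\otimes e_k)\big\|^2+\frac\nu2\|x\|^2.$$

The map $\mathrm{Id}\otimes\psi_{k,n}^\top$ contracts the last tensor factor and has norm at most one. The $k$-th squared norm is therefore at most $2\|y_k\|^2+2\|y_{k-1}\|^2$. Hence $\nabla F_n(x)=\mathsf H_nx-b$, with $0\preceq\mathsf H_n\preceq3\,\mathrm{Id}$ and a common $b\in X_0$.

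Let $u_k:=e_1\otimes\dots\otimes e_k$ and $u_0:=1$. The point with $y_k=u_k$ for all $k$ has norm one and value $\nu/2$. Since $f(x)\ge\frac\nu2\|x\|^2$, we get

$$f(x^*)\le\frac1{12R},\qquad\|x^*\|\le1.$$

For $\xi\in X_k$, Cauchy–Schwarz and $\frac1N\sum_n\|v_{k,n}\|^2\le1$ give

$$\frac1N\sum_n\|(\mathrm{Id}\otimes\psi_{k,n}^\top)\xi\|^2\ge\frac1N\sum_n\langle u_{k-1}\otimes\psi_{k,n},\xi\rangle^2\ge\alpha_k\langle u_k,\xi\rangle^2.$$

Set $a_k:=\langle y_k,u_k\rangle$ and $a_{-1}:=1$. A second application of Cauchy–Schwarz yields

$$2f(x)\ge\sum_{k=0}^{K'}c_k\alpha_k(a_k-a_{k-1})^2+\nu\mu_{K'}\|y_{K'}\|^2\ge\frac{(1-a_{K'})^2}R+\frac{\|y_{K'}\|^2}{8R}.\tag{13}$$

**Step 2: Reachable vectors.** Fix the history. In each round, serve the available clients in increasing order, give each exactly $I$ queries, and let each query depend on all earlier answers. This only strengthens the algorithm. Let $n_1,\dots,n_Q$ be the resulting list of clients, where $Q\le NIT$.

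For a word $\omega=(i_1,\dots,i_k)$ of clients, put $\psi_\omega:=\psi_{1,i_1}\otimes\dots\otimes\psi_{k,i_k}\in X_k$. The empty word gives $1\in X_0$, and words longer than $K'$ give zero. Let $\mathcal V_i$ be the span of $\psi_\omega$ over all subsequences $\omega$ of $(n_1,\dots,n_i)$.

Let $\omega'$ be $\omega$ without its last letter, with $\emptyset'=\emptyset$. The definition of $F_n$ shows that

$$\mathsf H_n\psi_\omega\in\mathrm{span}\{\psi_{\omega'},\psi_\omega,\psi_{\omega'n},\psi_{\omega n}\}.$$

Consequently,

$$b\in\mathcal V_0,\qquad\mathsf H_{n_i}\mathcal V_{i-1}\subseteq\mathcal V_i.\tag{14}$$

**Step 3: Their overlap with the target.** Identify $X_{K'}$ with the tensor product of the $K$ original spaces. In this step, link indices up to $K$ refer to the original list.

A nonzero word passes an inserted pair only by using a client above $N/2$ followed by one at most $N/2$. The second client must belong to a later round. Thus, for $x\in\mathcal V_Q$, the block $y_{K'}$ is a linear combination of tensors

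$$v_{1,i_1}\otimes\dots\otimes v_{K,i_K},\qquad i_k\in A_{t_k},\quad t_1<\dots<t_K\le T.\tag{15}$$

Define

$$\Xi:=\sum_{0=s_0<s_1<\dots<s_K\le T}\ \bigotimes_{k=1}^K\Xi^k_{s_{k-1},s_k}.$$

Each summand is an orthogonal projection. Two distinct summands are orthogonal in the first factor where their times differ. Hence $\Xi$ is an orthogonal projection, and (11) gives

$$\|\Xi u_{K'}\|^2=\Pr(\sigma_K\le T\mid\text{history}).$$

Every tensor in (15) lies in the range of $\Xi$. To see this, expand its first factor as $\sum_{s_1\le t_1}\Xi^1_{0,s_1}v_{1,i_1}$. In each term, $s_1<t_2$, so the second factor equals $\sum_{s_1<s_2\le t_2}\Xi^2_{s_1,s_2}v_{2,i_2}$. Continue through all factors.

By Markov's inequality, $\|\Xi u_{K'}\|^2\le1/2$ with probability at least $1/2$. On this event, every $x\in\mathcal V_Q$ satisfies $\|y_{K'}\|^2\ge2a_{K'}^2$. Since $\min_a\{(1-a)^2+a^2/4\}=1/5$, inequality (13) implies

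$$f(x)-f(x^*)\ge\frac1{10R}-\frac1{12R}=\frac1{480\hat W^2}\qquad\text{for all }x\in\mathcal V_Q.\tag{16}$$

**Step 4: Arbitrary algorithms.** Let $M\ge20(NIT+1)\dim X$, and fix a unit vector $\zeta\in\mathbb R^M$. On $X\otimes\mathbb R^M$, define

$$\tilde F_n(x):=\tfrac12\langle x,(\mathsf H_n\otimes\mathrm{Id})x\rangle-\langle b\otimes\zeta,x\rangle.$$

Their mean is minimized at $x^*\otimes\zeta$. Give the algorithm the functions $\tilde F_n(O^\top x)$, where $O$ is a uniformly random orthogonal matrix. Condition on the history and the algorithm's seed.

We construct independent standard Gaussian matrices $\Gamma_1,\Gamma_2,\dots\in X\otimes\mathbb R^M$. Let $Z_i\subseteq\mathbb R^M$ be the span of the rows of the first $i$, and set

$$Y_i:=\mathcal V_i\otimes\zeta+X\otimes Z_i.$$

We maintain two properties:

- The first $i$ answers are determined by $\Gamma_1,\dots,\Gamma_i$ and the restriction $O|_{Y_i}$.
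- Given these data, $O$ is uniform among the orthogonal extensions of $O|_{Y_i}$.

Both hold for $i=0$. Write query $i+1$ as $Oy+\lambda\xi$, with $y\in Y_i$ and a unit vector $\xi\perp OY_i$, all determined by the revealed data. Conditionally, $O^\top\xi$ is uniform on the unit sphere of $Y_i^\perp$. Multiply it by an independent radius with the appropriate chi distribution, and add an independent standard Gaussian vector in $Y_i$. The result, $\Gamma_{i+1}$, is standard Gaussian and independent of the revealed data.

The preimage of the query is now known, and it lies in $\mathcal V_i\otimes\zeta+X\otimes Z_{i+1}$. Its function value is therefore known. By (14), its gradient is $O$ applied to a known vector in $Y_{i+1}$. We reveal $O|_{Y_{i+1}}$. This step conditions only on the action of $O$ on $Y_{i+1}$ and on independent auxiliary variables, so both properties persist.

Decompose the output in the same way, without giving an answer. With $Z:=Z_{Q+1}$, we obtain

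$$O^\top\hat x\in x\otimes\zeta+X\otimes Z\qquad\text{for some }x\in\mathcal V_Q.$$

The optimization error is the quadratic form of the mean Hessian, multiplied by $1/2$, at $O^\top\hat x-x^*\otimes\zeta$. Projection of the second factor onto $Z^\perp$ commutes with this Hessian. The error is thus at least

$$\mathrm{dist}(\zeta,Z)^2\,\big(f(x)-f(x^*)\big).$$

The subspace $Z$ is uniformly random, with dimension at most $M/20$. Markov's inequality gives $\mathrm{dist}(\zeta,Z)^2\ge1/2$ with probability at least $9/10$.

Finally, rescale each objective by $F\mapsto\frac{LD^2}3F(\cdot/D)$, so that Assumption 1 holds. By (16), with probability at least $2/5$, the error is at least

$$\frac{LD^2}{2880\hat W^2}\ge\frac{LD^2}{72000W^2}>\epsilon.$$

For some fixed $O$, the algorithm therefore fails with probability greater than $1/3$. ∎

## A.4 Proof of the Lower Bounds

A link *hides* in $J$ if $\mathbb E\|\Pi_Je\|^2\le1/2$. Let $\alpha(J)$ be the supremum of the strengths of such links, or zero if there are none. Note that $\alpha(\emptyset)=1$.

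**Lemma A.5.** For disjoint $J$ and $J'$, we have $r(J\cup J')\le\frac12(r(J)+\alpha(J'))$.

*Proof.* Fix a family $v$ and condition on the rounds in $J$. The residuals $v'_n:=v_n-\Pi_Jv_n$ form a family. The distance from $\bar v$ to the span observed in $J\cup J'$ equals the distance from $\bar v'$ to $\mathrm{span}\{v'_n:n\in S_{J'}\}$.

Let $\beta:=\|\bar v'\|^2$. If $\beta>\alpha(J')$, then $v'$ does not hide in $J'$. By independence, the conditional expected squared distance is then at most $\beta/2$. Otherwise, it is at most $\beta\le(\beta+\alpha(J'))/2$. Take expectations and apply (6). ∎

**Lemma A.6.** If $T\ge T^*(\epsilon)$, then all clients appear by round $T$ with probability at least $1/3$.

*Proof.* In dimension one, let $F_n(x)=\frac L2x^2-(\varsigma LD+\xi_n)x$. Here $\varsigma$ is a uniform sign, and $\xi$ is an independent isotropic Gaussian vector on the subspace $\sum_n\xi_n=0$. The minimizer is $\varsigma D$, and any $\epsilon$-accurate output identifies $\varsigma$.

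On every proper subset of clients, $\xi$ has nonsingular covariance. As its variance tends to infinity, the total variation distance between the observations under the two signs tends to zero. If $p$ is the probability of seeing all clients, the average success probability is at most $p+(1-p)/2+o(1)$. Hence $p\ge1/3$. ∎

**Lower bound in Theorem 3.1.** Applying Lemma A.6 to consecutive blocks gives $\tau\le3T^*(\epsilon)$.

Let $P$ attain the maximum in (5), and put $l:=\lfloor P/4\rfloor$. Then

$$r_{P-1-l}\le\frac{\Lambda^2}{(P-l)^2}\le\frac{16}9r_{P-1}.$$

Lemma A.5 gives $\alpha(\{1,\dots,l\})\ge\frac29r_{P-1}$. Thus some link of strength at least $\Lambda^2/(5P^2)$ hides in $l$ rounds. Seeing all clients makes $\Pi_Je=e$, so this happens within $l$ rounds with probability at most $1/2$. Consequently, $\tau\ge(l+1)/2\ge P/8$.

Set $K:=\lfloor\Lambda\sqrt\kappa/(800P)\rfloor$. If $K<16$, then $\Lambda\sqrt\kappa\le C\tau$, and the bound follows.

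Otherwise, take $K$ copies of this link. Then $W\le\sqrt5KP/\Lambda$, so $10^5W^2\le\kappa$. By (12), each crossing takes more than $P/4$ rounds with probability at least $1/2$, regardless of earlier crossings. Binomial domination and Chebyshev's inequality give

$$\Pr(\sigma_K\le KP/16)\le4/K\le1/4.$$

Proposition A.4 yields $T^*(\epsilon)>\lfloor KP/16\rfloor\ge c\Lambda\sqrt\kappa$. ∎

**Lower bound in Theorem 3.2.** Let $T\ge T^*(\epsilon)$ and $\Phi:=\phi(T+1)$. Unrolling (3) partitions $(0,T+1]$ into intervals $(s,t]$ whose costs $r(s,t)^{-1/2}$ sum to $\Phi$. There are at most $\Phi$ intervals.

Fix one of them and write $r:=r(s,t)\ge\Phi^{-2}$. Starting from $p_0=s$, let $p_i$ be the first round in $(p_{i-1},t)$ with $\alpha((p_{i-1},p_i])\le r/2$. If there is none, set $p_i=t$ and stop.

If $l$ pieces end before $t$, repeated use of Lemma A.5 gives $r\le2^{-l}+r/2$. The interval therefore has at most $2+2\log_2\Phi$ pieces. By construction, each open piece $(p_{i-1},p_i)$ hides a link of strength greater than $r/2$.

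Let $B\le\Phi(2+2\log_2\Phi)$ be the total number of pieces. List their links chronologically, repeating each $\lceil\log_2(4B)\rceil$ times. Then

$$W\le C\Phi\log^2(2\Phi).$$

Suppose the current crossing time lies in $[p_{i-1},p_i)$. By (12) and monotonicity of spans, each copy of that piece's link moves it to at least $p_i$ with probability at least $1/2$. All copies fail with probability at most $1/(4B)$. A union bound over the pieces gives $\Pr(\sigma_K\le T)\le1/4$.

Proposition A.4 now forces $\sqrt\kappa\le C\Phi\log^2(2\Phi)$, and hence $\Phi\ge c\sqrt\kappa/\log^2\kappa$. Lemma A.6 gives $T\ge1$, so $\phi(T)\ge\max\{1,\Phi-1\}\ge\Phi/2$. ∎

## A.5 Proofs of Propositions 4.1–4.3

We first show that $\Lambda\ge\Lambda_{\rm hit}/3$. Let $h:=\Pr(A_1\cap\mathcal B\ne\emptyset)$ and $k:=\lfloor1/(2h)\rfloor$. By (7), $r_k\ge|\mathcal B|/(2N)$. Since $k+1\ge1/(2h)$, the claim follows.

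**Proposition 4.1.** The lower bounds in parts 1 and 2 follow from singleton sets and $\Lambda\ge1$.

For the upper bounds, let $k\ge1$ and $\pi_n:=1-(1-p_n)^k$, with $p_n=S/N$ in part 2. Give each observed client weight $1/(N\pi_n)$. The matrix in (2) has diagonal entries

$$\frac{1-\pi_n}{N\pi_n}\le\frac1{N(\exp(kp_n)-1)}\le\frac2{Nk^2p_n^2}.$$

In part 1, the matrix is diagonal. In part 2, it is positive semidefinite, with equal diagonal entries and equal nonpositive off-diagonal entries. Its top eigenvalue is then at most twice a diagonal entry. Substitution in (5) proves both parts.

For part 3, the lower bound is (7). Giving observed clients weight $1/N$ attains it. ∎

**Proposition 4.2.** After $k\ge1$ rounds, let $a$ and $b$ be the empirical distributions of the sampled rows and columns. Let $u$ be uniform on $\sqrt N$ points. The weights

$$q=a\otimes u+u\otimes b-a\otimes b$$

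are supported on observed clients, and $q-u\otimes u=-(a-u)\otimes(b-u)$. The two factors are independent, and each has covariance norm at most $1/(k\sqrt N)$. Therefore $r_k\le k^{-2}$ and $\Lambda\le2$.

Applying (7) to the product of $\lfloor\sqrt N/2\rfloor$ rows and as many columns gives $r_1\ge c$. Seeing every client requires sampling all rows or all columns, so $\tau\ge\sqrt N$. ∎

**Proposition 4.3.** Index the clients by $\{\pm1\}^d$. With probability $1/P$, all are available, so $\tau\le P$. Otherwise, freeze each coordinate independently with probability $1/3$ to a uniform sign, and draw $2P^2$ independent uniform clients from the resulting subcube.

Let $\mathcal B$ have density $\beta$. If $\beta\le P^{-2}$, full rounds alone give a hitting probability of at least $\sqrt\beta$.

Otherwise, let $\pi$ be the density of $\mathcal B$ in the random subcube. The small-set expansion theorem [19, Section 9.5] states that two $\varrho$-correlated uniform points both lie in $\mathcal B$ with probability at most $\beta^{2/(1+\varrho)}$. Taking $\varrho=1/3$ gives $\mathbb E\pi^2\le\beta^{3/2}$, while $\mathbb E\pi=\beta$. By Paley–Zygmund, $\Pr(\pi\ge\beta/2)\ge\sqrt\beta/4$. On that event, the sample hits $\mathcal B$ with probability at least $1-\exp(-1)$. Hence $\Lambda_{\rm hit}\le16$.

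Now take $v_n:=(1,n/\sqrt d)/\sqrt2$ and $k:=P-1$. With probability at least $\exp(-1)$, none of the first $k$ rounds is of the first type. Condition on this event. As $d\to\infty$, the normalized inner products of distinct draws converge in probability to $1/3$ within a round and to zero across rounds. The limiting Gram matrix is positive definite, so the distance from $\bar v$ to the observed span also converges.

If $s_t$ is the total weight placed on round $t$, the limiting squared error is at least

$$\frac12\Big[\Big(1-\sum_ts_t\Big)^2+\frac13\sum_ts_t^2\Big]\ge\frac1{2(3k+1)}\ge\frac1{6P}.$$

By (6), $\Lambda^2\ge P^2r_{P-1}\ge P/25$ for sufficiently large $d$. ∎
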